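# WEAK LIMITS AND LIPSCHITZIAN LOCALIZATIONS OF SUBDIFFERENTIALS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which set-valued mappings are localizations of basic (weak limiting) subdifferentials of Lipschitz functions on a separable infinite-dimensional Hilbert space. A mapping with values in the closed unit ball is the part of such a subdifferential lying in that ball if and only if its graph is sequentially norm×weak closed. We apply the construction to a theorem of Bačák, Borwein, Eberhard and Mordukhovich, by which a prox-regular, subdifferentially continuous function with a Lipschitz-like subdifferential is locally $C^{1,1}$. If prox-regularity is tested on proximal subgradients only, which changes nothing in finite dimensions, that theorem fails in every infinite-dimensional Hilbert space. Under the weakened hypotheses, its conclusion holds exactly when the reference subgradient is a locally strongly exposed point of the subdifferential. We also construct Lipschitz functions on $\ell_2$ whose norm-limiting subdifferential is empty on a residual set.

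2020 *Mathematics Subject Classification.* 49J52, 49J53, 46C05.

*Key words and phrases.* Basic subdifferential, proximal subgradients, Lipschitz-like mappings, prox-regularity, strongly exposed points.

## 1. Introduction

This paper concerns the local structure of *subdifferential mappings* in Hilbert spaces, in particular of those that behave in a Lipschitzian way. Kenderov [14] showed that monotonicity and inner semicontinuity together force single-valuedness. Levy and Poliquin [15] carried this principle over to subdifferentials of the prox-regular functions of [17] in finite dimensions. Prox-regularity in Hilbert spaces was developed by Bernard and Thibault [3]. In that setting Bačák, Borwein, Eberhard and Mordukhovich [2, Theorem 5.4] proved that a prox-regular, subdifferentially continuous function whose subdifferential is Lipschitz-like must be locally $C^{1,1}$.

The subdifferential in [2] consists of *weak* limits of proximal subgradients. The prox-regularity inequality is therefore imposed also on vectors that may be far, in norm, from every proximal subgradient. We ask whether this is necessary, and what such vectors can look like. Remark 3.11 of [2] gives a first indication that they matter. There the negative distance to the Hilbert cube has a basic subgradient at the origin, although nearby proximal subgradients have no norm cluster point.

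We show that weak limits obey no local constraint except closedness. Let $H$ be separable and infinite-dimensional, with closed unit ball $\mathbb B$. Then *every* mapping $G:H\rightrightarrows\mathbb B$ with sequentially norm×weak closed graph satisfies
$$G(x)=\partial f(x)\cap\mathbb B\qquad\text{for all }x\in H$$
for some Lipschitz function $f$. For instance, a nonzero skew-adjoint operator is locally a subdifferential. More generally, we can prescribe the proximal subgradients in $\mathbb B$ to be those of a given convex Lipschitz function, and we characterize the mappings $G$ compatible with that choice.

This leads to an exact description of how far [2, Theorem 5.4] extends when prox-regularity is tested on proximal subgradients alone. The theorem then fails in every infinite-dimensional Hilbert space. Its conclusion survives precisely at locally strongly exposed subgradients. None of this contradicts the theorem as stated in [2], which we recover along the way.

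The closest earlier realization results that we know are the following.

- Katriel [13] and Henrion [12] realized compact sets, up to homeomorphism, as subdifferentials at one point in finite dimensions.
- Daniilidis, Deville and Tapia-García [10] obtained compact connected subsets of $\mathbb R^n$ with nonempty interior as limiting subdifferentials, at suitable points, of one differentiable function.
- D. Borwein, J. Borwein and Wang [4] showed that the basic and Clarke subdifferentials may differ almost everywhere.
- Borwein, Moors and Wang [6], building on [7], realized every nonempty weak\* compact *convex* set as a constant approximate subdifferential on a separable Banach space.

We use the category method of [6, 7] and the technique of superposing bumps from [1, 5]. The new ingredient is a family of thin tubes around a sphere whose weak limits inside a smaller ball form a prescribed graph. It controls the subdifferential at all points at once, with no convexity or connectedness requirement on the values.

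Section 2 collects definitions and standard facts. Section 3 constructs functions whose proximal subgradients fill a given open set densely. The main results are in Sections 4 and 5. Theorem 4.3 and Corollary 4.4 characterize localizations of subdifferentials, and Theorem 4.6 extends the phenomenon of [2, Remark 3.11] to a residual set. Theorem 5.1 is the counterexample, while Theorems 5.3 and 5.6 determine what remains true.

Throughout, $H$ is a real Hilbert space, $B_r(x)$ is an open ball, $B_r:=B_r(0)$, and $\rightharpoonup$ denotes weak convergence. We identify a set $S\subset H\times H$ with the mapping $S(x):=\{v\mid (x,v)\in S\}$, and write $\operatorname{cl}S$ for its norm closure.

## 2. Some Preliminaries

Let $f:H\to(-\infty,\infty]$ be lower semicontinuous (lsc) and finite at $x$. A vector $v$ is a *proximal subgradient*, written $v\in\partial_{\rm p}f(x)$, if for some $r\ge0$ and all $y$ near $x$ we have
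$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac r2\|y-x\|^2. \tag{1}$$
Replacing the quadratic term by $o(\|y-x\|)$ defines the set $\widehat\partial f(x)\supset\partial_{\rm p}f(x)$ of *Fréchet subgradients*. The *basic subdifferential* $\partial f(x)$ consists of the weak limits of sequences $v_n\in\partial_{\rm p}f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$.

For $S\subset H\times H$ put
$$S^w:=\{(x,v)\mid \exists\,(x_n,v_n)\in S,\ x_n\to x,\ v_n\rightharpoonup v\},$$
and call $S$ *demiclosed* if $S^w=S$. This operation commutes with finite unions and satisfies $(\operatorname{cl}S)^w=S^w$. For continuous $f$ we have $\operatorname{gph}\partial f=(\operatorname{gph}\partial_{\rm p}f)^w$.

If $S\subset H\times R\mathbb B$, then $S^w$ is demiclosed. Indeed, countably many sequences lie in a separable subspace, and the weak topology is metrizable on its balls. In particular, $\operatorname{gph}\partial f$ is demiclosed whenever $f$ is locally Lipschitz.

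**Definition 2.1.** *Let $\bar v\in\partial f(\bar x)$.*

(i) *$f$ is* PROX-REGULAR *at $\bar x$ for $\bar v$ if there are $\varepsilon>0$ and $r\geq0$ such that* (1) *holds for all $y\in B_\varepsilon(\bar x)$ whenever*
$$v\in\partial f(x),\qquad \|x-\bar x\|<\varepsilon,\qquad \|v-\bar v\|<\varepsilon,\qquad |f(x)-f(\bar x)|<\varepsilon.$$

(ii) *$f$ is* P-PROX-REGULAR *at $\bar x$ for $\bar v$ if $\bar v\in\partial_{\rm p}f(\bar x)$ and the same condition holds with $\partial_{\rm p}f(x)$ in place of $\partial f(x)$.*

(iii) *$f$ is* SUBDIFFERENTIALLY CONTINUOUS *at $\bar x$ for $\bar v$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in norm within $\operatorname{gph}\partial f$.*

(iv) *$\partial f$ is* LIPSCHITZ-LIKE *around $(\bar x,\bar v)$ with modulus $\ell$ if, for some $\delta>0$,*
$$\partial f(x)\cap B_\delta(\bar v)\subset\partial f(x')+\ell\|x-x'\|\mathbb B\qquad\text{for all }x,x'\in B_\delta(\bar x). \tag{2}$$

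Part (i) is the definition used in [2]. Inequality (1) passes to norm limits of $(x,f(x),v)$, so (ii) is what results from building the limiting subdifferential with norm limits. In finite dimensions, both (i) and (ii) are the notion of [17].

**Theorem 2.2** ([2, Theorem 5.4]). *Let $f$ be lsc, and let it be prox-regular and subdifferentially continuous at $\bar x\in\operatorname{int}(\operatorname{dom}\partial f)$ for $\bar v$. If $\partial f$ is Lipschitz-like around $(\bar x,\bar v)$, then $f$ is $C^{1,1}$ around $\bar x$.*

We rely on the following standard facts; see [8, 9, 16]. The first is Stegall's variational principle [19].

**Proposition 2.3.**

(i) *Let $\Phi$ be proper, lsc and bounded below on a closed bounded set $A\subset H$. Then there are arbitrarily small $z\in H$ such that $\Phi+\langle z,\cdot\rangle$ attains its minimum over $A$ at a point to which all minimizing sequences converge.*

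(ii) *A continuous function $f:H\to\mathbb R$ has proximal subgradients on a dense set. It is $K$-Lipschitz if and only if they all have norm at most $K$.*

(iii) *Let $h:H\to\mathbb R$ be convex and continuous. Then $\partial_{\rm p}h=\widehat\partial h=\partial h$ is monotone and demiclosed. For $\lambda>0$ the resolvent $(I+\lambda\partial h)^{-1}$ is everywhere defined, single-valued and nonexpansive. The function $h$ is Fréchet differentiable on a dense set, and $\partial h$ is norm-to-norm upper semicontinuous at each point of Fréchet differentiability.*

## 3. Functions with Prescribed Proximal Subgradients

We start with a known stability property (cf. [11]), proved in the form that we need.

**Lemma 3.1.** *Let $g:H\to\mathbb R$ be continuous, $p\in\widehat\partial g(x)$, and $\delta>0$. There is $\eta>0$ such that $\operatorname{gph}\partial_{\rm p}f$ meets $B_\delta(x)\times B_\delta(p)$ for every continuous $f$ with $\sup|f-g|\le\eta$.*

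*Proof.* Choose $r\in(0,\delta)$ such that
$$g(y)\ge g(x)+\langle p,y-x\rangle-\tfrac\delta8\|y-x\|\qquad\text{for }\|y-x\|\le r,$$
and set $\eta:=\delta r/32$. Given $f$, Proposition 2.3(i) provides $z$ with $\|z\|<\delta/32$ such that
$$\Phi(y):=f(y)-\langle p-z,y-x\rangle+\frac{\delta}{4r}\|y-x\|^2$$
attains its minimum over $x+r\mathbb B$ at some $y_0$. We have $\Phi(x)\le g(x)+\eta$, whereas on the boundary sphere
$$\Phi\ge g(x)-\eta-\frac{\delta r}8-\frac{\delta r}{32}+\frac{\delta r}4=g(x)+2\eta.$$
Hence $y_0\in B_r(x)$. It follows that $p-z-\frac\delta{2r}(y_0-x)$ belongs to $\partial_{\rm p}f(y_0)\cap B_\delta(p)$. □

The next lemma is an elementary case of the results on ranges of derivatives of bumps in [1, 5].

**Lemma 3.2.** *Let $V\subset H$ be open and connected, with $0\in V$. For each $w\in V$ there is a bounded $C^1$ function $\psi\ge0$ with bounded support such that $w\in\nabla\psi(H)\subset V$.*

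*Proof.* Let $S$ be the set of vectors $w$ admitting such a function. Clearly $0\in S$. We claim that
$$w\in S,\quad B_{2\delta}(w)\subset V\quad\Longrightarrow\quad B_\delta(w)\subset S.$$
This makes $S$ open and closed in $V$, and so proves the lemma.

Fix a nonincreasing $C^1$ function $\theta:[0,\infty)\to[0,\infty)$ that is constant near $0$, vanishes for large arguments, and satisfies $\min\theta'=-1$. Given $\|u\|<\delta$, a suitable translate $\beta$ of $\|u\|\theta(\|\cdot\|)$ satisfies $\nabla\beta(0)=u$ and $\|\nabla\beta\|\le\|u\|$.

Let $\psi$ correspond to $w$, with $\nabla\psi(y)=w$. For small $r>0$ we have $\nabla\psi\in B_\delta(w)$ on the support of $\beta_r:=r\beta((\cdot-y)/r)$. Then $\psi+\beta_r$ shows that $w+u\in S$. □

Call a set $\mathcal U\subset H\times H$ *admissible* if it is open and each fiber $\mathcal U(x)$ is connected, possibly empty. If $h$ is convex and continuous and $\varphi$ is $C^1$, then $\widehat\partial(h+\varphi)=\partial h+\nabla\varphi$, and this mapping has nonempty values.

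**Lemma 3.3.** *Let $\mathcal U$ be admissible, and let $g=h+\varphi$ with $h,\varphi$ as above. Suppose that $g$ is Fréchet differentiable at $x$ and that $\nabla g(x),p\in\mathcal U(x)$. For every $\delta>0$ there is a $C^1$ function $\psi$ such that:*

(i) *$0\le\psi\le\delta$ and $\operatorname{supp}\psi\subset B_\delta(x)$;*

(ii) *$\widehat\partial(g+\psi)(y)\subset\mathcal U(y)$ for all $y\in\operatorname{supp}\psi$;*

(iii) *$\widehat\partial(g+\psi)(y_0)\subset B_\delta(p)$ for some $y_0\in B_\delta(x)$.*

*Proof.* Join $p_0:=\nabla g(x)$ to $p$ by a path in $\mathcal U(x)$, with compact image $P$. Decrease $\delta$ so that $B_\delta(x)\times(P+B_\delta)\subset\mathcal U$. By Proposition 2.3(iii) there is $r\in(0,\delta)$ such that $\widehat\partial g(y)\subset B_{\delta/2}(p_0)$ for all $y\in B_r(x)$.

Apply Lemma 3.2 with $V=P-p_0+B_{\delta/2}$ and $w=p-p_0$. We obtain $\psi_1$ and a point $y_1$ with $\nabla\psi_1(y_1)=w$. Put $\psi:=s\psi_1((\cdot-x)/s)$ and $y_0:=x+sy_1$. For small $s>0$ we have $\psi\le\delta$, and both $\operatorname{supp}\psi$ and $y_0$ lie in $B_r(x)$. Since $\nabla\psi(H)\subset V$ and $\nabla\psi(y_0)=w$, all three assertions follow. □

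**Proposition 3.4.** *Let $H$ be separable, let $h:H\to\mathbb R$ be convex and continuous, and let $\Omega\subset H$ be open. Let $\mathcal U$ be admissible with $\partial h(x)\subset\mathcal U(x)$ for all $x\in\Omega$. For every $\varepsilon>0$ there is a continuous function $f$ such that:*

(i) *$h\le f\le h+\varepsilon$ on $H$, while $f=h$ and $\partial_{\rm p}f=\partial h$ on $H\setminus\Omega$;*

(ii) *$\operatorname{gph}\partial_{\rm p}f\cap(\Omega\times H)\subset\operatorname{cl}\mathcal U$;*

(iii) *$\mathcal U\cap(\Omega\times H)\subset\operatorname{cl}(\operatorname{gph}\partial_{\rm p}f)$.*

*Consequently,*
$$\big(\mathcal U\cap(\Omega\times H)\big)^w\subset\operatorname{gph}\partial f\subset\mathcal U^w\cup\operatorname{gph}\partial h. \tag{3}$$

*Proof.* Put $\omega(x):=\min\{\varepsilon,\operatorname{dist}(x,H\setminus\Omega)^2\}$, with $\omega\equiv\varepsilon$ if $\Omega=H$. Let $\mathcal A$ consist of the functions $h+\varphi$, where $\varphi$ is $C^1$, $0\le\varphi\le\omega$, and
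$$\varphi(x)<\omega(x),\qquad\widehat\partial(h+\varphi)(x)\subset\mathcal U(x)\qquad\text{for all }x\in\Omega.$$
Then $h\in\mathcal A$. The closure $X$ of $\mathcal A$ in the uniform metric is a complete metric space.

Every $f\in X$ satisfies $h\le f\le h+\omega$. For $x\notin\Omega$ this gives $0\le f-h\le\|\cdot-x\|^2$, which proves (i). Applying Lemma 3.1 to a proximal subgradient of $f$ and to approximations of $f$ from $\mathcal A$ proves (ii).

For a nonempty open set $W\subset\mathcal U\cap(\Omega\times H)$ define
$$X_W:=\{f\in X\mid \operatorname{gph}\partial_{\rm p}f\cap W\ne\emptyset\}.$$
This set is open in $X$ by Lemma 3.1. To see that it is dense, take $g=h+\varphi\in\mathcal A$. Choose $(x,p)\in W$ such that $h$ is Fréchet differentiable at $x$. For all small $\delta>0$ we have $B_\delta(x)\times B_\delta(p)\subset W$, and $\varphi+\delta<\omega$ on $B_\delta(x)$.

With $\psi$ from Lemma 3.3, the function $g+\psi$ belongs to $\mathcal A$ and is within $\delta$ of $g$. The graph of its Fréchet subdifferential meets $W$. By Lemma 3.1, so does the graph of its proximal subdifferential. Thus $X_W$ is dense.

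By Baire's theorem, some $f$ belongs to $X_W$ for all $W$ in a countable base of $\mathcal U\cap(\Omega\times H)$. This $f$ satisfies (iii), and (3) follows from (i)–(iii). □

## 4. Localizations of Basic Subdifferentials

In this section $H$ is *separable and infinite-dimensional*. Fix an orthonormal basis $(e_k)_{k\ge1}$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_k\}$, with $\Pi_0=0$.

We first construct paths that start at a common point, stay on a sphere, and converge weakly to any given point of a smaller ball.

**Lemma 4.1.** *For $0<L<\rho$ there is a mapping $\gamma:L\mathbb B\times[0,\infty)\to H$ such that:*

(i) *$\|\gamma(v,t)\|=\rho$ and $\gamma(v,0)=\rho e_1$;*

(ii) *if $v_n\rightharpoonup v$ and $t_n\to t<\infty$, then $\gamma(v_n,t_n)\to\gamma(v,t)$ in norm;*

(iii) *$\Pi_k\gamma(v,t)=\Pi_kv$ for $k\le t$. In particular, $\gamma(v_n,t_n)\rightharpoonup v$ whenever $v_n\rightharpoonup v$ and $t_n\to\infty$.*

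*Proof.* For an integer $k\ge0$ and $s\in[0,1]$ put
$$c_k:=\sqrt{\rho^2-\|\Pi_kv\|^2},\qquad\alpha:=(1-s)c_k+s\langle v,e_{k+1}\rangle.$$
Since $|\alpha|\le c_k$, we may define
$$\gamma(v,k+s):=\Pi_kv+\alpha e_{k+1}+\sqrt{c_k^2-\alpha^2}\;e_{k+2}.$$
The definitions agree at integers, where $\gamma(v,k)=\Pi_kv+c_ke_{k+1}$. Properties (i) and (iii) are immediate. For $t$ in a bounded interval, $\gamma$ is a continuous function of $t$ and of finitely many coordinates of $v$. This gives (ii). □

Let $\Gamma\subset H\times L\mathbb B$ and $0<\sigma<\rho-L$. Write $\sigma_t:=\sigma/(1+t)$ and define
$$\mathcal T(\Gamma,\rho,\sigma):=\big[H\times B_\sigma(\rho e_1)\big]\ \cup\bigcup_{(x,v)\in\Gamma,\ t\ge0}B_{\sigma_t}(x)\times B_{\sigma_t}(\gamma(v,t)).$$
Every pair $(y,q)$ in this set satisfies $\rho-\sigma<\|q\|<\rho+\sigma$.

**Lemma 4.2.** *Let $\Gamma$ be demiclosed and $\mathcal T:=\mathcal T(\Gamma,\rho,\sigma)$. Then:*

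(i) *$\mathcal T$ is admissible, and all its fibers contain $\rho e_1$;*

(ii) *if $(x,v)\in\Gamma$ and $y_n\to x$, there are $q_n\in\mathcal T(y_n)$ with $q_n\rightharpoonup v$;*

(iii) *$\mathcal T^w\cap(H\times L\mathbb B)=\Gamma$.*

*Proof.* The set $\mathcal T$ is open. If $\|y-x\|<\sigma_t$, then $\|y-x\|<\sigma_s$ for all $s\le t$. Hence each ball $B_{\sigma_t}(\gamma(v,t))$ contributing to $\mathcal T(y)$ is joined to $\rho e_1$ within $\mathcal T(y)$ by the path $\gamma(v,\cdot)$. This proves (i).

For (ii), choose $t_n\to\infty$ so slowly that $\|y_n-x\|<\sigma_{t_n}$ for large $n$, and take $q_n=\gamma(v,t_n)$ for those $n$. This also gives the inclusion "$\supset$" in (iii).

Conversely, let $(y_n,q_n)\in\mathcal T$ with $y_n\to y$ and $q_n\rightharpoonup q\in L\mathbb B$. Since $\rho-\sigma>L$, only finitely many $q_n$ lie in $B_\sigma(\rho e_1)$. For the others there are $(x_n,v_n)\in\Gamma$ and $t_n\ge0$ with
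$$\|y_n-x_n\|<\sigma_{t_n},\qquad\|q_n-\gamma(v_n,t_n)\|<\sigma_{t_n}.$$
Pass to a subsequence such that $v_n\rightharpoonup v$ and $t_n\to t\in[0,\infty]$. If $t<\infty$, Lemma 4.1(ii) yields $\|q-\gamma(v,t)\|\le\sigma$. Then $\|q\|\ge\rho-\sigma>L$, which is impossible. Thus $t=\infty$, so $x_n\to y$ and $q=v$. Since $\Gamma$ is demiclosed, $(y,q)\in\Gamma$. □

We can now prescribe proximal and basic subgradients simultaneously.

**Theorem 4.3.** *Let $H$ be separable and infinite-dimensional, let $h:H\to\mathbb R$ be convex and $L$-Lipschitz with $L\ge1$, and put*
$$M:=\{x\mid\partial h(x)\cap\mathbb B\ne\emptyset\}.$$
*For $G\subset H\times\mathbb B$ the following are equivalent.*

(i) *There is a locally Lipschitz function $f$ with $f=h$ on $M$ such that, for all $x\in H$,*
$$\partial_{\rm p}f(x)\cap\mathbb B=\partial h(x)\cap\mathbb B\qquad\text{and}\qquad\partial f(x)\cap\mathbb B=G(x).$$

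(ii) *$G$ is demiclosed and $G(x)\supset\partial h(x)\cap\mathbb B$ for all $x$, with equality for $x\in\operatorname{int}M$.*

*In this case, for every $\varepsilon>0$, one can take $f$ to be $(L+\varepsilon)$-Lipschitz with $h\le f\le h+\varepsilon$. Such an $f$ is p-prox-regular, with $r=0$, at every $x$ for every $v\in\partial h(x)\cap B_1$.*

*Proof.* Assume (i). Then $\operatorname{gph}\partial f$ is demiclosed, $\partial_{\rm p}f\subset\partial f$, and $\partial f=\partial h$ on $\operatorname{int}M$. This gives (ii).

Assume (ii). Put
$$\Gamma:=G\cup\operatorname{gph}\partial h,\qquad \rho:=L+\varepsilon/2,\qquad \sigma:=\varepsilon/4.$$
The set $\Gamma\subset H\times L\mathbb B$ is demiclosed, and $\Gamma\cap(H\times\mathbb B)=G$. The set $M$ is closed, because $\partial h$ is demiclosed and $\mathbb B$ is weakly compact. Let $\Omega:=H\setminus M$.

To apply Proposition 3.4, we must connect the subgradients of $h$ over $\Omega$ to $\mathcal T:=\mathcal T(\Gamma,\rho,\sigma)$. Let $\mathcal C$ be the union of the sets
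$$B_{\sigma_k}(x)\times\big([v,\gamma(v,k)]+B_{\sigma_k}\big) \tag{4}$$
over all $(x,v)\in\operatorname{gph}\partial h$ and all integers $k\ge1$ with $\|\Pi_kv\|\ge1+2\sigma_k$.

A nonempty fiber of (4) is convex and shares the point $\gamma(v,k)$ with the corresponding fiber of $\mathcal T$. Hence $\mathcal U:=\mathcal T\cup\mathcal C$ is admissible. If $x\in\Omega$ and $v\in\partial h(x)$, then $\|v\|>1$. So the condition on $k$ holds for large $k$, and $v\in\mathcal U(x)$.

We claim that
$$\mathcal C^w\cap(H\times\mathbb B)\subset\operatorname{gph}\partial h. \tag{5}$$
Let $(y_n,q_n)$ belong to the set (4) with data $(x_n,v_n,k_n)$, and suppose that $y_n\to y$ and $q_n\rightharpoonup q\in\mathbb B$. By Lemma 4.1(iii),
$$\|\Pi_{k_n}(q_n-v_n)\|<\sigma_{k_n}.$$
If $k_n=k$ infinitely often, then $\|\Pi_kq\|\ge1+\sigma_k$, a contradiction. Thus $k_n\to\infty$. Then $x_n\to y$, and the bounded sequence $(v_n)$ converges weakly to $q$. This proves (5).

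By (5) and Lemma 4.2(iii) we have $\mathcal U^w\cap(H\times\mathbb B)\subset G$. By (5) and the inequality $\rho-\sigma>1$, the set $\operatorname{cl}\mathcal U$ does not meet $\Omega\times\mathbb B$.

Take $f$ from Proposition 3.4. It satisfies $f=h$ and $\partial_{\rm p}f=\partial h$ on $M$, and it has no proximal subgradient in $\mathbb B$ over $\Omega$. This is the first identity in (i). All its proximal subgradients have norm at most $\rho+\sigma$, so $f$ is $(L+\varepsilon)$-Lipschitz.

The second inclusion in (3) gives $\partial f(x)\cap\mathbb B\subset G(x)$. Conversely, let $v\in G(x)$. If $x\in\operatorname{int}M$, then $v\in\partial h(x)=\partial_{\rm p}f(x)$. Otherwise there are $y_n\in\Omega$ with $y_n\to x$. Then Lemma 4.2(ii) and the first inclusion in (3) give $v\in\partial f(x)$.

Finally, whenever $v\in\partial_{\rm p}f(x)\cap\mathbb B$, we have $x\in M$ and $v\in\partial h(x)$. Hence
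$$f(y)\ge h(y)\ge f(x)+\langle v,y-x\rangle\qquad\text{for all }y\in H,$$
which proves the assertion on p-prox-regularity. □

**Corollary 4.4.** *Let $H$ be separable and infinite-dimensional, and let $G\subset H\times\mathbb B$. Consider the identity*
$$\partial f(x)\cap\mathbb B=G(x)\qquad\text{for all }x\in H. \tag{6}$$

(i) *Some Lipschitz function $f$ satisfies* (6) *if and only if $G$ is demiclosed. For every $\varepsilon>0$, this $f$ can be taken $(1+\varepsilon)$-Lipschitz and without proximal subgradients in $\mathbb B$.*

(ii) *Some continuous function $f:H\to\mathbb R$ satisfies* (6) *if and only if $G$ is a countable union of demiclosed sets.*

*Proof.* Necessity in (i) was noted in Section 2. For sufficiency, apply Theorem 4.3 with $\varepsilon/2$ in place of $\varepsilon$ to $h=(1+\varepsilon/2)\langle e_1,\cdot\rangle$, for which $M=\emptyset$.

If $f$ is continuous, the boundedness of weakly convergent sequences gives
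$$\operatorname{gph}\partial f=\bigcup_{m\ge1}\big(\operatorname{gph}\partial_{\rm p}f\cap(H\times m\mathbb B)\big)^w.$$
This proves necessity in (ii). Conversely, let $G=\bigcup_{m\ge1}G_m$ with each $G_m$ demiclosed. Taking $L=1$, put
$$\mathcal U:=\big[H\times\big([2,\infty)e_1+B_{1/2}\big)\big]\cup\bigcup_{m\ge1}\mathcal T(G_m,m+1,1/2).$$
This set is admissible. Its first piece has no weak limits in $\mathbb B$, and a sequence with bounded second components meets only finitely many of the other pieces. Hence $\mathcal U^w\cap(H\times\mathbb B)=G$ by Lemma 4.2. Proposition 3.4 with $\Omega=H$ and $h=2\langle e_1,\cdot\rangle$ now yields (6). □

**Remark 4.5.** Let $A\ne0$ be a bounded skew-adjoint operator, and take $G(x)=\{Ax\}\cap\mathbb B$. Then $\partial f$ has around $(0,0)$ a single-valued, linear and monotone localization that is not a gradient on any nonempty open set. The constant $1+\varepsilon$ in Corollary 4.4(i) cannot be replaced by $1$, since for a 1-Lipschitz function the left side of (6) is never empty.

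For single-valued $G$ we can also remove all subgradients outside $\mathbb B$ on a residual set.

**Theorem 4.6.** *Let $H$ be separable and infinite-dimensional, let $g:H\to\mathbb B$ be norm-to-weak continuous, and let $\varepsilon>0$. There are a $(1+\varepsilon)$-Lipschitz function $f$ and a dense $G_\delta$ set $R\subset H$ such that:*

(i) *$\partial f(x)\cap\mathbb B=\{g(x)\}$ for all $x\in H$;*

(ii) *$\partial f(x)=\{g(x)\}$ for all $x\in R$;*

(iii) *if $x_n\to x\in R$, then no sequence $v_n\in\partial_{\rm p}f(x_n)$ converges in norm.*

*Proof.* Take $L=1$, $\rho=1+\varepsilon/2$ and $\sigma=\varepsilon/4$. For integers $k\ge0$ put
$$\mathcal V_k:=\{(x,q)\mid\|q-\gamma(g(x),t)\|<\sigma_t\text{ for some }t\ge k\}.$$
These sets decrease with $k$. By Lemma 4.1(ii) they are admissible, and their fibers are nonempty. Moreover,
$$\mathcal V_0^w\cap(H\times\mathbb B)\subset\operatorname{gph}g. \tag{7}$$
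Indeed, let $(x_n,q_n)\in\mathcal V_0$ with parameters $t_n$, and let $x_n\to x$ and $q_n\rightharpoonup q$. If $(t_n)$ has a bounded subsequence, then $\|q\|\ge\rho-\sigma>1$. Otherwise $q=g(x)$.

Enumerate as $(A_j,k_j)_{j\ge1}$ all pairs consisting of a nonempty member of a countable base of $H$ and a positive integer. We construct $C^1$ functions $f_j$ and closed balls $D_j\subset A_j$ of positive radius such that $|f_j-f_{j-1}|\le2^{-j}$ and
$$\operatorname{gph}\nabla f_j\subset\mathcal U_j:=\mathcal V_0\cap\bigcap_{i\le j}\Big(\mathcal V_{k_i}\cup\big[(H\setminus D_i)\times H\big]\Big).$$
Each $\mathcal U_j$ is open, and its fiber at $x$ is $\mathcal V_k(x)$ for some $k$. So it is admissible.

Start with $f_0:=\rho\langle e_1,\cdot\rangle$ and $\mathcal U_0:=\mathcal V_0$. Given $f_{j-1}$, choose $x\in A_j$ and $p\in\mathcal V_k(x)$, where $k=\max\{k_1,\dots,k_j\}$. Then $(x,p)\in\mathcal U_{j-1}\cap\mathcal V_{k_j}$. Lemma 3.3, with $h=0$ and small $\delta\le 2^{-j}$, provides $f_j$ and $y_0\in A_j$ such that
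$$\operatorname{gph}\nabla f_j\subset\mathcal U_{j-1},\qquad(y_0,\nabla f_j(y_0))\in\mathcal V_{k_j}.$$
A sufficiently small closed ball $D_j$ around $y_0$ completes the step.

Let $f$ be the uniform limit of $(f_j)$. By Lemma 3.1, $\operatorname{gph}\partial_{\rm p}f\subset\operatorname{cl}\mathcal U_j$ for every $j$. In particular, the norms of all proximal subgradients lie in $[\rho-\sigma,\rho+\sigma]$, and $f$ is $(1+\varepsilon)$-Lipschitz. The set
$$R:=\bigcap_{k\ge1}\ \bigcup_{j:\,k_j=k}\operatorname{int}D_j$$
is a dense $G_\delta$.

Let $x_n\to x\in R$ and $v_n\in\partial_{\rm p}f(x_n)$; such sequences exist by Proposition 2.3(ii). For each $k$ we eventually have $(x_n,v_n)\in\operatorname{cl}\mathcal V_k$, and hence
$$\|\Pi_k(v_n-g(x_n))\|\le\sigma_k.$$
Thus $v_n\rightharpoonup g(x)$, while $\|v_n\|\ge\rho-\sigma>1\ge\|g(x)\|$. This proves (ii) and (iii). Since $R$ is dense and $\partial f$ is demiclosed, $g(x)\in\partial f(x)$ everywhere. Together with (7), this proves (i). □

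**Remark 4.7.** Theorem 3.10 of [2] recovers $\partial f(x)$ from weak limits of proximal subgradients of the infimal convolutions $f_\lambda$ as $\lambda\downarrow0$. By [2, Lemma 3.4], $v\in\partial_{\rm p}f_\lambda(y)$ implies $v\in\partial_{\rm p}f(y-\lambda v)$. For the function above, the same formula with norm limits therefore gives the empty set at every point of $R$. This exceptional set is residual, whereas the Hilbert cube in [2, Remark 3.11] is compact.

## 5. Lipschitzian Subdifferentials and Prox-Regularity

We first show that prox-regularity cannot be replaced by p-prox-regularity in Theorem 2.2. This remains so even when every basic subgradient at the reference point is proximal and p-prox-regularity holds for all of them.

**Theorem 5.1.** *On a separable infinite-dimensional Hilbert space there is a 3-Lipschitz function $f$ such that:*

(i) *$f(0)=0$, $f\ge\|\cdot\|$, and $\partial f(0)=\partial_{\rm p}f(0)=\mathbb B$;*

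(ii) *$f$ is p-prox-regular at $0$, with $r=0$, for every $v\in\partial f(0)$;*

(iii) *$\mathbb B\subset\partial f(x)$ for all $x$. In particular, $\partial f$ is Lipschitz-like with modulus $0$ around $(0,v)$ whenever $\|v\|<1$.*

*Thus $f$ is not differentiable at $0$, and $\partial f$ is nowhere single-valued.*

*Proof.* We keep the notation $e_k,\Pi_k$ of Section 4. Consider the Hilbert cube
$$C:=\{x\mid|\langle x,e_k\rangle|\le2^{-k}\text{ for all }k\},$$
which is compact, convex and nowhere dense. Put $h:=\|\cdot\|+d_C$, where $d_C$ is the distance to $C$. The normal cone to $C$ at $0$ is $\{0\}$, so $\partial h(0)=\mathbb B$.

For $x\in\Omega:=H\setminus C$, let $N(x)$ be the largest $k\ge1$ with $\|x\|\le2^{-k}$, or $0$ if there is none. At such a point,
$$\partial h(x)=\Big\{\frac x{\|x\|}+n(x)\Big\},\qquad n(x):=\frac{x-P_Cx}{d_C(x)}.$$
The metric projection $P_C$ truncates coordinates. Hence $\langle n(x),x\rangle\ge0$ and $\Pi_{N(x)}n(x)=0$. In particular, the subgradient above has norm in $[\sqrt2,2]$. So $\partial h(x)\subset\mathcal U(x)$ on $\Omega$, where
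$$\mathcal U:=\big\{(x,q)\in\Omega\times H\ \big|\ \tfrac54<\|q\|<3,\ \ \|\Pi_{N(x)}q\|<1+2^{-N(x)}\big\}.$$

The last condition weakens as $N$ decreases, and $N(y)\le N(x)$ for $y$ near $x$. Therefore $\mathcal U$ is open.

To see that $\mathcal U(x)$ is connected, write $q\in\mathcal U(x)$ as $a+b$ with $a=\Pi_{N(x)}q$, so that $\|a\|<3/2$. Move $b$ along a ray from the origin in $\ker\Pi_{N(x)}$ until its norm is $2$. During this motion $\|a+b\|$ varies monotonically to a value in $[2,5/2]$. Then shrink $a$ to $0$. This joins $q$ within $\mathcal U(x)$ to the sphere of radius $2$ in $\ker\Pi_{N(x)}$, which is a connected subset of $\mathcal U(x)$.

Let $f$ be given by Proposition 3.4. It is 3-Lipschitz and satisfies $f\ge h$, $f(0)=0$ and $\partial_{\rm p}f(0)=\mathbb B$.

If $(0,v)\in\mathcal U^w$, then $\|\Pi_kv\|\le1+2^{-k}$ for every $k$, so $v\in\mathbb B$. By (3), this proves (i).

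If $v\in\partial_{\rm p}f(x)$ and $\|v\|<5/4$, then $x\in C$. Thus $f(x)=h(x)$ and $v\in\partial h(x)$, and so $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y$. This proves (ii) with $\varepsilon=1/4$.

Finally, for $v\in\mathbb B$ and $y\in\Omega$ we have $v+2e_j\in\mathcal U(y)$ for all large $j$. Since $\Omega$ is dense and $e_j\rightharpoonup0$, the first inclusion in (3) gives (iii). □

In a nonseparable space, compose $f$ with the orthogonal projection $P$ onto a separable infinite-dimensional closed subspace. The proximal and basic subdifferentials of $f\circ P$ at $x$ are those of $f$ at $Px$, so we again get a counterexample. Hence *Theorem 2.2 remains valid under p-prox-regularity if and only if $\dim H<\infty$.*

We now determine when its conclusion survives. Let $f$ be lsc, and let it be p-prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Replace $f$ by
$$x\mapsto f(\bar x+x)-f(\bar x)-\langle\bar v,x\rangle+\tfrac r2\|x\|^2. \tag{8}$$
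Then $f(0)=0$ and $0\in\partial_{\rm p}f(0)$. After decreasing $\varepsilon$, we have
$$f(y)\ge f(x)+\langle v,y-x\rangle\quad\text{for }y\in B_\varepsilon,\ (x,v)\in T:=\operatorname{gph}\partial_{\rm p}f\cap(B_\varepsilon\times B_\varepsilon). \tag{9}$$

The next lemma is a proximal version of the convex model underlying variational convexity [18]; see also [3, 17].

**Lemma 5.2.** *Let $f$ be lsc with $f(0)=0$ and $0\in\partial_{\rm p}f(0)$, and assume* (9). *There are a convex Lipschitz function $h$ and $\delta>0$ such that*
$$\operatorname{gph}\partial h\cap(B_\delta\times B_\delta)=\operatorname{gph}\partial_{\rm p}f\cap(B_\delta\times B_\delta),$$
*and $f(x)=h(x)$ for every pair $(x,v)$ in this set.*

*Proof.* Put $\delta:=\varepsilon/10$ and
$$h(y):=\sup_{(x,v)\in T}\{f(x)+\langle v,y-x\rangle\}.$$
We have $0\le h\le f$ on $B_\varepsilon$, so $h(0)=0$. Hence $h$ is finite, convex and $\varepsilon$-Lipschitz. For $(x,v)\in T$ we have $h(x)=f(x)$ and $v\in\partial h(x)$.

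Conversely, let $v\in\partial h(x)$ with $x,v\in B_\delta$. By Proposition 2.3(i) there are $z_n\to x+v$ in $B_{2\delta}$ such that $f+\frac12\|\cdot\|^2-\langle z_n,\cdot\rangle$ attains its minimum over $\frac\varepsilon2\mathbb B$ at some $y_n$. Comparison with the value at $0$ gives $\|y_n\|\le2\|z_n\|<4\delta$. So $y_n$ is an interior minimizer, and
$$(y_n,z_n-y_n)\in T\subset\operatorname{gph}\partial h.$$
Therefore $y_n=(I+\partial h)^{-1}z_n\to x$. By lower semicontinuity,
$$f(x)\le\liminf f(y_n)=\lim h(y_n)=h(x).$$
Since $f\ge h$ near $x$, we get $f(x)=h(x)$ and $v\in\partial_{\rm p}f(x)$. □

Call $\bar v\in D\subset H$ a *locally strongly exposed point* of $D$ if there are $u\in H$ and $\kappa>0$ such that
$$v_n\in D\cap B_\kappa(\bar v),\quad\liminf_n\langle v_n-\bar v,u\rangle\ge0\quad\Longrightarrow\quad\|v_n-\bar v\|\to0.$$
Strongly exposed points have this property. So do isolated points, with $u=0$.

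**Theorem 5.3.** *Let $H$ be any Hilbert space and $f:H\to(-\infty,\infty]$ be lsc. Suppose that $f$ is p-prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, and that $\partial f$ is Lipschitz-like around $(\bar x,\bar v)$. Then the following are equivalent:*

(i) *$f$ is $C^{1,1}$ around $\bar x$;*

(ii) *$\bar v$ is a locally strongly exposed point of $\partial f(\bar x)$;*

(iii) *for every neighborhood $W$ of $(\bar x,\bar v)$, the projection of $W\cap\operatorname{gph}\partial_{\rm p}f$ onto the first factor is dense in some nonempty open set.*

*Proof.* The normalization (8) preserves the Lipschitz-like property and each of (i)–(iii). So let $(\bar x,\bar v)=(0,0)$, take $h$ and $\delta$ from Lemma 5.2, and decrease $\delta$ so that (2) holds. The implication (i)⟹(ii) is clear.

Assume (ii), with data $u,\kappa$, and fix $0<a<\min\{\delta,\kappa\}$. We claim that for some $\tau\in(0,a)$,
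$$\partial h(x)\subset B_a\quad\text{for all }x\in K\cap B_\tau,\qquad\text{where }K:=\bigcup_{t>0}tB_\tau(u). \tag{10}$$

First we choose $\tau\in(0,a)$ so that no pair $(x,v)\in\operatorname{gph}\partial h$ satisfies
$$\|x\|<\tau,\qquad\|v\|=a,\qquad\langle v,u\rangle\ge-\tau a. \tag{11}$$
If this were impossible, there would be $x_n\to0$ and $v_n\in\partial h(x_n)$ with $\|v_n\|=a$ and $\liminf\langle v_n,u\rangle\ge0$. Lemma 5.2 gives $v_n\in\partial f(x_n)$, and then (2) gives $w_n\in\partial f(0)$ with $\|w_n-v_n\|\to0$. This contradicts (ii).

Now suppose that $x\in K\cap B_\tau$ and $v\in\partial h(x)$ with $\|v\|\ge a$. Choose $\lambda>0$ so small that $z:=x+\lambda v$ lies in the open set $K\cap B_\tau$. For $s\in[0,1]$ put
$$x_s:=(I+\lambda\partial h)^{-1}(sz),\qquad v_s:=\frac{sz-x_s}\lambda\in\partial h(x_s).$$
Then $\|x_s\|\le\|z\|<\tau$, and $v_s$ moves continuously from $0$ to $v$. Choose $s>0$ with $\|v_s\|=a$. By monotonicity,
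$$s\langle v_s,z\rangle=\langle v_s,x_s\rangle+\lambda a^2\ge0.$$
Since $z$ is a positive multiple of a point of $B_\tau(u)$, we get $\langle v_s,u\rangle\ge-\tau a$. Thus $(x_s,v_s)$ satisfies (11), a contradiction. This proves (10).

By (10) and Lemma 5.2, the projection of $\operatorname{gph}\partial_{\rm p}f\cap(B_a\times B_a)$ contains the nonempty open set $K\cap B_\tau$. Since $a$ is arbitrarily small, (iii) follows.

Finally, assume (iii). For $0<a<\delta$, the set
$$M_a:=\{x\in a\mathbb B\mid\partial h(x)\cap a\mathbb B\ne\emptyset\} \tag{12}$$
is closed and somewhere dense, so it has nonempty interior. We have $f=h$ on $M_a$. Choose $x\in\operatorname{int}M_a$ at which $h$ is Fréchet differentiable. Then $\partial f(x)$ is a singleton, and (2) yields
$$\operatorname{diam}\big(\partial f(0)\cap B_\delta\big)\le2\ell a.$$
Letting $a\downarrow0$, we see that $0$ is isolated in $\partial f(0)$.

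So (10) applies with $u=0$ and $K=H$. By Lemma 5.2, on some ball $B_\tau$ we then have $f=h$ and $\partial f=\partial h\subset B_\delta$. Hence
$$\partial h(x)\subset\partial h(x')+\ell\|x-x'\|\mathbb B\qquad\text{for }x,x'\in B_\tau.$$
Letting $x'\to x$ through points of differentiability shows that $\partial h(x)$ is a singleton. The same inclusion shows that $\nabla h$ is $\ell$-Lipschitz on $B_\tau$. This proves (i). □

**Corollary 5.4.** *Let $f$ be a locally Lipschitz function on a Hilbert space. Suppose that, for every $v\in\partial f(\bar x)$, the function $f$ is p-prox-regular at $\bar x$ for $v$ and $\partial f$ is Lipschitz-like around $(\bar x,v)$. Then $f$ is $C^{1,1}$ around $\bar x$.*

*Proof.* The set $\partial f(\bar x)$ is nonempty, closed and bounded. It has a strongly exposed point by Proposition 2.3(i) with $\Phi=0$. Apply Theorem 5.3 at that point. □

**Remark 5.5.** Every unit vector is a strongly exposed point of $\mathbb B$. Hence no Lipschitz function with properties (i) and (ii) of Theorem 5.1 has a Lipschitz-like subdifferential around $(0,v)$ for even one unit vector $v$. The range $\|v\|<1$ in that theorem is therefore the largest possible.

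Theorem 5.3 also contains Theorem 2.2, by Kenderov's argument. Under the hypotheses of the latter and the normalization (8), the mapping $\partial f$ itself is monotone near $(0,0)$. For small $v\in\partial f(0)$ and small $t>0$, (2) gives $w_t\in\partial f(tv)$ with $\|w_t\|\le\ell t\|v\|$. Monotonicity yields $\|v\|^2\le\langle w_t,v\rangle\to0$ as $t\downarrow0$. So $0$ is isolated in $\partial f(0)$, and (ii) holds.

Our last result shows that, when condition (iii) fails in a separable infinite-dimensional space, the Lipschitz-like property puts no restriction on the local graph of the proximal subdifferential.

**Theorem 5.6.** *Let $H$ be separable and infinite-dimensional. Let $f_0$ be lsc, and let it be p-prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Suppose that $f_0$ violates condition* (iii) *of Theorem 5.3. Then there is a locally Lipschitz function $f$ that satisfies all the hypotheses of Theorem 5.3 and for which $\operatorname{gph}\partial_{\rm p}f$ coincides with $\operatorname{gph}\partial_{\rm p}f_0$ near $(\bar x,\bar v)$.*

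*Proof.* Normalize $f_0$ by (8), and take $h,\delta$ from Lemma 5.2. Since (iii) fails, the set $M_a$ in (12) is nowhere dense for some $a\in(0,\delta)$. Put
$$\tilde h:=a^{-1}h+2\operatorname{dist}(\cdot,a\mathbb B).$$
Every $v\in\partial h(x)$ satisfies $\langle v,x\rangle\ge0$. Hence all subgradients of $\tilde h$ at points outside $a\mathbb B$ have norm at least $2$. The set $\{x\mid\partial\tilde h(x)\cap\mathbb B\ne\emptyset\}$ thus lies in the union of $M_a$ and a sphere, so it has empty interior.

Apply Theorem 4.3 to $\tilde h$ with $G=H\times\mathbb B$, and multiply the resulting function by $a$. We obtain a Lipschitz function that is p-prox-regular at $0$ for $0$. Its basic subdifferential contains $a\mathbb B$ at every point, and so is Lipschitz-like around $(0,0)$. The graph of its proximal subdifferential agrees with $\operatorname{gph}\partial h$, and hence with $\operatorname{gph}\partial_{\rm p}f_0$, in $B_a\times B_a$. Undoing (8) gives $f$. □

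**Remark 5.7.** In [2, Remark 5.5], the reduction to single-valuedness is used to rule out metric regularity of solution maps for generalized equations with nonsmooth potentials. For the function of Theorem 5.1, the solution map
$$S(x):=\{y\mid0\in-x+\partial f(y)\}$$
equals $H$ for all $x\in\mathbb B$, so it is metrically regular around $(0,0)$. In infinite dimensions, conclusions of that kind therefore do not follow from p-prox-regularity and subdifferential continuity alone.
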